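# Scaling Without Knowing the Curve: Unknown Response Exponents in Resource Allocation with Minimum Commitments

Claude

*Autonomous unpublished manuscript*

We ask what a platform loses when it must activate and scale activities without knowing the exponent of their common power response. The answer depends on whether the activation decision is settled. On every compact convex set of instances with nonempty interior, minimax regret is zero, of order $\log T$, or of order $\sqrt T$. The last case holds exactly when no activation vector is optimal throughout the set. Given the activation vector, the unknown exponent costs nothing to first order: at regular instances without ties, one policy attains the best logarithmic constant available to a platform that knows the exponent. At regular activation ties, which form an open set, ignorance of the exponent raises regret from logarithmic to $(c+o(1))\sqrt T$, and we determine $c$. One policy, told nothing about activation, has $O(\sqrt T)$ worst-case regret, has $O(\log T)$ regret on every instance without ties, and attains the exact constant at regular ties.

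*Key words:* resource allocation; semi-bandit learning; unknown elasticity; activation ties

## 1. Introduction

An incentive platform decides which tasks to offer and how much to pay for each. In *Learning to Activate and Scale*, Yang et al. model this decision with minimum commitments and a response $\mu_a y^q$ to an offer $y$. Their policies learn the coefficients $\mu_a$ and treat the exponent $q$ as known. Their Alipay study, however, fits $q$ user by user, and the 5th and 95th percentiles are 0.361 and 0.674. A platform meeting a new user does not know it. Which decisions need the exponent, and what does learning it cost?

One would expect the cost to be high. A platform that has settled on an allocation sees each response curve at a single point, which does not identify $q$. Measuring $q$ requires suboptimal offers, and this conflict usually produces square-root regret.

The model has a feature that changes this conclusion. The marginal reward of scaling an activity is $q$ times its average return, and the average return is observable. The factor $q$ cancels when two scaled activities are compared. It does not cancel when scaling is compared with activation, whose marginal reward is the average return itself. The exponent therefore matters only at the activation threshold.

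### 1.1. Main Contributions

1. **A classification of minimax rates.** Regret is zero if one allocation is optimal throughout the instance set. It has order $\log T$ if only the activation vector is common, and order $\sqrt T$ otherwise (Theorem 5).

2. **Scaling at no first-order cost.** Given the activation vector, SCALE attains an explicit constant $c_{\log}$ at every regular untied instance. Knowledge of $q$ cannot improve this constant (Theorems 1 and 3).

3. **The exact cost of an activation tie.** At regular ties, local minimax regret is $O(\log T)$ with known $q$ and $(c_{\rm tie}+o(1))\sqrt T$ with unknown $q$ (Theorems 2 and 3).

4. **One policy for all instances.** CERTIFY has regret $O(\min\{\sqrt T,\gamma^{-2}\log T\})$, where $\gamma$ is the smallest activation gap. The factor $\gamma^{-2}$ is necessary (Theorems 2 and 4).

### 1.2. Literature Review

**1.2.1. Resource allocation and semi-bandit learning.** The closest work is Yang et al., whose benchmark and price structure we use. For known square-root responses, they prove $O(\log^2T)$ regret without activation ties and $\widetilde O(T^{1/3})$ with ties. They allow general bounded feedback. We use the completion model of their numerical study and obtain $O(\log T)$ without ties, even though $q$ is unknown.

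Lattimore et al. (2014) and Dagan and Crammer (2018) obtain polylogarithmic and logarithmic regret for capped linear responses. Fontaine et al. (2020) obtain fast rates for concave responses from noisy gradients. With only noisy values, square-root regret is generally unavoidable even under strong concavity (Shamir 2013).

**1.2.2. Elasticity rules and adaptive estimation.** Spending in proportion to response times elasticity is a classical rule (Dorfman and Steiner 1954, Fischer et al. 2011). The static cancellation of a common elasticity is thus not new. Gahler and Hruschka compare an adaptive allocation procedure with rules of thumb by simulation. Lai and Robbins (1979) show that an unknown slope need not increase the logarithmic cost of stochastic root finding. Besbes and Zeevi (2015) show that a misspecified demand model can still lead to optimal prices. SCALE draws on both of these ideas.

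**1.2.3. Uninformative decisions.** Uninformative optimal decisions yield square-root lower bounds in pricing (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014) and control (Ziemann and Sandberg 2022). Our two-instance arguments follow this tradition. Wang et al. (2024) justify early exploration under an idealized regret approximation. The preprint arXiv:2612.11287 derives sharp constants for a probing model from the van Trees and arithmetic–geometric mean inequalities.

We use the same two inequalities, but each activity also has an unknown coefficient. To handle these, we apply the van Trees inequality (Gill and Levit 1995) in a direction chosen after the data are seen. Information bounds applied to the posterior appear in Bacharach et al. (2019). Our probes are cost-weighted two-point designs in the spirit of Elfving (1952).

### 1.3. Organization

Section 2 gives the model and Section 3 the policies. Section 4 states the guarantees, Section 5 considers other response families, and Section 6 concludes. All proofs are in the appendices.

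## 2. Model and Optimal Allocation

### 2.1. Model and Performance Measure

There are $K\ge2$ activities with capacities $n_a\ge1$, where $n_1>1$. The budget satisfies $0<B<\sum_an_a$, and the horizon $T\geq 2$ is known. In period $t$, the platform chooses offers $Y_{t,a}\in\{0\}\cup[1,n_a]$ whose total has conditional expectation at most $B$ given the past. It then observes conditionally independent completions

$$X_{t,a}\sim\mathrm{Bernoulli}\big(r_a(Y_{t,a})\big),\qquad r_a(y)=\mu_ay^q .$$

An instance is $\theta=(\beta_1,\dots,\beta_K,q)$, where $\beta_a=\log\mu_a$, $0<q<1$, and $r_a(n_a)<1$. The platform knows a compact convex set $\mathcal P$ of instances that contains $\theta$ and has nonempty interior.

We write $|\cdot|$ for the maximum norm and $\mathbb B(\theta,\eta)$ for its closed ball. Positive constants $c,C$ may change between occurrences. They depend only on $(K,B,\boldsymbol n,\mathcal P)$ and, in local arguments, on the center $\theta_0$.

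Let $h(x)=\min\{x,x^q\}$. Yang et al. (Proposition 1 and Section 5.1) show that the best expected one-period reward is

$$J^*=\max\Big\{F(\boldsymbol x):=\sum_a\mu_ah(x_a)\ :\ 0\le x_a\le n_a,\ \sum_ax_a\le B\Big\}.$$

An allocation $\boldsymbol x$ is implemented by offering the *level* $y_a=x_a\vee1$ with probability $z_a=x_a\wedge1$, and zero otherwise. We call $\boldsymbol z$ its *activation vector*. An activation vector is optimal if it belongs to an optimal allocation. Regret and minimax regret are

$$\mathcal R_\pi(T;\theta)=TJ^*-\mathbb E\sum_{t,a}X_{t,a},\qquad \mathfrak R_T(\mathcal P)=\inf_\pi\sup_{\theta\in\mathcal P}\mathcal R_\pi(T;\theta).$$

### 2.2. Prices and Offer Gaps

Let $\lambda>0$ be the largest optimal budget multiplier, and let $y_a^*$ maximize $r_a(y)-\lambda y$ on $[1,n_a]$. Activity $a$ is *tied* if $\mu_a=\lambda$ and *interior* if $1<y_a^*<n_a$. Let $\mathcal H$ be the set of interior activities. Write

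$$u(y)=\log(y\vee1),\quad u_a^*=u(y_a^*),\quad r_a^*=r_a(y_a^*),\quad \omega_a(y)=\frac{r_a(y)}{1-r_a(y)},\quad k_a=\frac{q(1-q)r_a^*}{2}.$$

The gap of an offer is

$$\Delta_a(y)=\max_{y'\in\{0\}\cup[1,n_a]}\{r_a(y')-\lambda y'\}-\{r_a(y)-\lambda y\}.$$

By strong duality, random offers $\boldsymbol Y$ lose exactly

$$J^*-\mathbb E\sum_ar_a(Y_a)=\lambda\Big(B-\mathbb E\sum_aY_a\Big)+\mathbb E\sum_a\Delta_a(Y_a).\tag{1}$$

**LEMMA 1 (Offer gaps).** *The following hold uniformly on $\mathcal P$.*

*(i) $\lambda\ge c$, and $\lambda$, $y_a^*$, and $\Delta_a(y)$ are Lipschitz in $\theta$.*

*(ii) Every optimal allocation has levels $\boldsymbol y^*$, and $\Delta_a(y)\ge c\,(u(y)-u_a^*)^2$ for every offer.*

*(iii) For $a\in\mathcal H$, $\Delta_a(0)\ge c$ and $\Delta_a(y_a^*e^d)=k_ad^2(1+O(|d|))$.*

### 2.3. Indistinguishable Exponents

For $p\in(0,1)$, the *twin* $\theta^p$ has exponent $p$ and coefficients $\mu_a^{(p)}=\mu_a(y_a^*)^{q-p}$. It generates the same feedback as $\theta$ under every allocation that is optimal for $\theta$.

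Given an activation vector $\boldsymbol z$, let $\mathcal A=\{a:z_a=1\}$. For positive $\boldsymbol m$, define

$$\Gamma_{\boldsymbol z}(\boldsymbol m,p)=\arg\max\Big\{\sum_{a\in\mathcal A}m_ay_a^p\ :\ 1\le y_a\le n_a,\ \sum_{a\in\mathcal A}y_a=B-\sum_{a\notin\mathcal A}z_a\Big\}.$$

**PROPOSITION 1 (Scaling does not depend on the exponent).** *If $\boldsymbol z$ is optimal for $\theta$, then $\Gamma_{\boldsymbol z}(\boldsymbol\mu^{(p)},p)=(y^*_a)_{a\in\mathcal A}$ for every $p\in(0,1)$.*

### 2.4. Regular Instances and Their Constants

Suppose $\mathcal H\neq\varnothing$ and $\lambda\notin\{q\mu_a,\ q\mu_an_a^{q-1}\}$ for every $a$. The instance is *regular untied* if no activity is tied. It is a *regular tie* if exactly one activity $g$ is tied and $0<x_g^*<1$.

**PROPOSITION 2 (Regular instances).** *Almost every instance with $\mathcal H\ne\varnothing$ is regular. Each of the two types forms an open set, on which the optimum is unique and each activity's regime is locally constant. At a regular tie,*

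$$u_a^*=\frac{\log q+\beta_a-\beta_g}{1-q}\qquad(a\in\mathcal H),\tag{2}$$

*so $z_g^*$ is locally strictly increasing in $\mu_g$.*

Ties are not exceptional, because the price adjusts to the marginal activity. For example, take $\boldsymbol n=(4,1)$, $B=4$, $q=1/2$, and $\mu_1=0.4$. Every $\mu_2\in(0.1,0.115)$ gives a regular tie.

Let $W=\sum_{a\in\mathcal H}r_a^*$ and $D=W/(2q(1-q))$. For $\varepsilon\ge0$, set

$$\sigma_a(y)=\sqrt{\frac{\Delta_a(y)+\varepsilon}{\omega_a(y)}},\qquad \kappa_\varepsilon=\inf_{a;\ w_1\ne w_2\in[1,n_a]}\left(\frac{\sigma_a(w_1)+\sigma_a(w_2)}{\log(w_1/w_2)}\right)^2.\tag{3}$$

Lemma 1(ii) gives $\kappa_0\geq c$. The two regret constants are

$$c_{\log}=\frac{q}{2(1-q)}\sum_{a\in\mathcal H}(1-r_a^*)\Big(1-\frac{r_a^*}{W}\Big),\qquad c_{\rm tie}=2\sqrt{\kappa_0D}.$$

Here $\kappa_0$ is the lowest regret at which one unit of Fisher information about $q$ can be bought. By (2), following the optimum of $\theta^p$ at a regular tie loses about $D(p-q)^2$ per period. Buying $I$ units of information therefore costs about $\kappa_0I+DT/I$ in total, and the minimum of this expression is $c_{\rm tie}\sqrt T$.

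## 3. Learning Policies for an Unknown Exponent

A *pilot period* makes one offer with probability $\min\{1,B/n_1\}$ and none otherwise. The offer is uniform among $K+1$ choices: level 1 to any activity, or level $n_1$ to activity 1.

Let $\underline r$ be half the smallest coefficient $\mu_a$ in $\mathcal P$. After $t$ pilot periods, estimate the $K+1$ completion probabilities by importance-weighted means clipped to $[\underline r,1]$. Solve for $(\boldsymbol\beta,q)$ and take a nearest point $\hat\theta_t\in\mathcal P$. The inversion is Lipschitz, so Hoeffding's inequality gives

$$\mathbb P(|\hat\theta_t-\theta|>s)\le Ce^{-cts^2}.\tag{4}$$

### 3.1. Scaling with a Given Activation Vector (SCALE)

SCALE treats a rough estimate $p$ as the true exponent and reoptimizes with empirical means. By Proposition 1, the error in $p$ does not move its target. A consistency check protects against a rare poor estimate. Let $\underline m=\underline r/\max_an_a$.

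**Algorithm 1** SCALE$(\boldsymbol z)$

1. Run $\lceil\sqrt{\log T}\rceil$ pilot periods and let $p$ be the estimated exponent. Restart the clock with $\boldsymbol m_0=\boldsymbol 1$.
2. In period $t$, implement $\boldsymbol z$ with levels $\Gamma_{\boldsymbol z}(\boldsymbol m_{t-1},p)$ on $\mathcal A$. For $a\in\mathcal A$, set $\bar m_{t,a}=t^{-1}\sum_{s\le t}X_{s,a}Y_{s,a}^{-p}$ and $m_{t,a}=\bar m_{t,a}\vee\underline m$.
3. If $|\boldsymbol m_t-\boldsymbol m_s|>(\log T)/\sqrt s$ for some $1\le s<t$, switch permanently to projected gradient ascent on the levels. Use directions $X_{t,a}/Y_{t,a}$ and the steps given in Appendix B.

### 3.2. Measuring the Exponent at a Tie (PROBE)

PROBE starts from an estimated regular tie $\hat\theta$ with tied activity $g$. Hats denote quantities computed at $\hat\theta$. Let $\varepsilon=1/\log T$ and $T_2=\lceil T^{2/3}\rceil$.

**Algorithm 2** PROBE$(\hat\theta)$

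1. Choose $(b,w_1,w_2)$ attaining $\hat\kappa_\varepsilon$ in (3). Set $\Lambda=\log(w_1/w_2)$ and
$$N_j=\frac{\sqrt{\hat DT}}{|\Lambda|\,\hat\omega_b(w_j)\,\hat\sigma_b(w_j)}\qquad(j=1,2).$$
2. Implement $\hat{\boldsymbol x}^*$ for $T_2$ periods, replacing the offer to $b$ by $w_j$ with probability $N_j/T_2$. Adjust $g$'s activation probability so that expected spending is $B$.
3. Let $\bar X^{(j)}$ be the completion frequency of probe $j$. For $a\in\mathcal H\cup\{g\}$, let $\bar X_a$ be that of the unreplaced positive offers. Raise each frequency to at least $\underline r$, using $\underline r$ for empty samples. Let $\tilde q$ be $\Lambda^{-1}\log(\bar X^{(1)}/\bar X^{(2)})$, clipped to the exponent range of $\mathcal P$.
4. For $a\in\mathcal H$, commit to the log level
$$\tilde u_a=\hat u_a^*+\frac1{1-\tilde q}\log\frac{\tilde q\,\bar X_a}{\hat y_a^*\,\bar X_g},\tag{5}$$
clipped to $[0,\log n_a]\cap[\hat u_a^*-\varepsilon^2,\hat u_a^*+\varepsilon^2]$. Activity $g$ absorbs the change in spending, and all others keep $\hat x_a^*$.

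### 3.3. Selecting a Regime (CERTIFY)

When the regime is unclear, we use MIRROR$(p)$, a loss-based variant of the entropic update of Yang et al. It works on the allocations with $\sum_ax_a=B$ and starts at their negative-entropy minimizer. After implementing $\boldsymbol x_t$, it forms

$$L_{t,a}=\begin{cases}\mathbf 1\{Y_{t,a}>0\}(1-X_{t,a})/x_{t,a},&x_{t,a}\le1,\\ 1-pX_{t,a}/x_{t,a},&x_{t,a}>1.\end{cases}$$

It then moves to the entropy projection of $(x_{t,a}e^{-\nu L_{t,a}})_a$, where $\nu=\sqrt{2B\log K/((K+B)T)}$.

**PROPOSITION 3 (Effect of a wrong exponent).** *For every $p\in(0,1)$, MIRROR$(p)$ has regret at most*

$$\sqrt{8B(K+B)T\log K}+C_0B(p-q)^2T,$$

*where $C_0$ depends only on $\max_an_a$ and the ranges of $q$ and the $\mu_a$.*

By (4), we can choose $\varrho_t=C\sqrt{\log T/t}$ so that, with probability at least $1-1/T$, the sets $\mathcal C_t=\mathcal P\cap\mathbb B(\hat\theta_t,\varrho_t)$ contain $\theta$ for all $t\le T$.

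**Algorithm 3** CERTIFY

Run pilot periods until one of the following applies.

1. If some $\boldsymbol z$ is optimal throughout $\mathcal C_t$, switch to SCALE$(\boldsymbol z)$.
2. If $t=\lceil T^{1/3}\rceil$, every instance in $\mathcal C_t$ is a regular tie, and $\varepsilon\le\hat x_g^*\le1-\varepsilon$, switch to PROBE$(\hat\theta_t)$.
3. If $t=\lceil\sqrt T\rceil$, switch to MIRROR$(\hat q_t)$.

Appendix C shows that PROBE is feasible once $T$ exceeds a constant. For smaller $T$, rule 2 is skipped.

## 4. Regret Guarantees and Lower Bounds

### 4.1. Regret of SCALE

**THEOREM 1 (Scaling with an unknown exponent).** *If $\boldsymbol z$ is optimal for $\theta\in\mathcal P$, then SCALE$(\boldsymbol z)$ has regret at most $C\log T$. If $\theta_T\to\theta_0$ in $\mathcal P$, where $\theta_0$ is regular untied with optimal activation vector $\boldsymbol z$, then*

$$\mathcal R_{\rm SCALE}(T;\theta_T)\le(c_{\log}(\theta_0)+o(1))\log T .$$

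The exponent range of $\mathcal P$ may be wide. SCALE devotes only $\lceil\sqrt{\log T}\rceil$ periods to estimating $q$.

### 4.2. Regret of CERTIFY

Let $d(\theta)$ be the supremum of those $\eta\in[0,1]$ for which one activation vector is optimal throughout $\mathcal P\cap\mathbb B(\theta,\eta)$. Let $\gamma(\theta)=\min_a|\mu_a-\lambda|$. By Lemma 1(i), no $\mu_a-\lambda$ changes sign within distance $c\gamma(\theta)$, so $d(\theta)\ge c\gamma(\theta)$.

**THEOREM 2 (One policy for all instances).** *For every $\theta\in\mathcal P$,*

$$\mathcal R_{\rm CERTIFY}(T;\theta)\le C\min\big\{\sqrt T,\ d(\theta)^{-2}\log T\big\}.$$

*If $\theta_T\to\theta_0$ in $\mathcal P$ and $\theta_0$ is a regular tie, then*

$$\mathcal R_{\rm CERTIFY}(T;\theta_T)\le(c_{\rm tie}(\theta_0)+o(1))\sqrt T .$$

### 4.3. Local Lower Bounds

Let $\mathbb B^{\rm kn}(\theta_0,\eta)$ be the slice of $\mathbb B(\theta_0,\eta)$ on which the exponent equals $q_0$. A policy designed for this slice knows the exponent.

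**THEOREM 3 (Both constants are exact).**

*(i) If $\theta_0$ is regular untied, then*

$$\lim_{\eta\downarrow0}\liminf_{T\to\infty}\frac{\mathfrak R_T(\mathbb B^{\rm kn}(\theta_0,\eta))}{\log T}\ge c_{\log}(\theta_0).$$

*(ii) If $\theta_0$ is a regular tie, then*

$$\lim_{\eta\downarrow0}\liminf_{T\to\infty}\frac{\mathfrak R_T(\mathbb B(\theta_0,\eta))}{\sqrt T}\ge c_{\rm tie}(\theta_0)>0,$$

*whereas $\mathfrak R_T(\mathbb B^{\rm kn}(\theta_0,\eta))=O(\log T)$ for all small $\eta$.*

The next result describes the cost of approaching a tie.

**THEOREM 4 (The squared gap is necessary).** *Suppose $\mathcal H\ne\varnothing$, $0<\gamma(\theta)\le c$, and $\mathbb B(\theta,C\gamma(\theta))\subset\mathcal P$. Every sequence of policies with $O(\sqrt T)$ worst-case regret on $\mathcal P$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R(T;\theta)}{\log T}\ge \frac c{\gamma(\theta)^2}.$$

With a known exponent, the bound of Yang et al. involves only first powers of the reciprocal gaps of inactive activities. Here the reciprocal gap is squared, and a barely worthwhile active activity is costly too.

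### 4.4. Classification of Minimax Rates

**THEOREM 5 (Three possible rates).** *Exactly one of the following holds as $T\to\infty$.*

*(i) One allocation is optimal throughout $\mathcal P$, and $\mathfrak R_T(\mathcal P)=0$.*

*(ii) One activation vector, but no allocation, is optimal throughout $\mathcal P$, and $\mathfrak R_T(\mathcal P)\asymp\log T$.*

*(iii) No activation vector is optimal throughout $\mathcal P$, and $\mathfrak R_T(\mathcal P)\asymp\sqrt T$.*

No regularity is assumed in this theorem. In particular, the cube-root rate that Yang et al. find at an activation boundary is never the minimax rate of such a set once the exponent is uncertain.

## 5. Model Extensions and Operating Implications

### 5.1. Other Response Families

The logarithmic rate depends on the form of the uncertainty. Consider two activities with completion probabilities $\mu_af_a(y,\tau)<1$ at positive offers and an unknown shape parameter $\tau$. Assume that $f_a$ is smooth and positive, with $\partial_yf_a>0>\partial_y^2f_a$ and elasticity $\mathsf e_a=y\,\partial_yf_a/f_a<1$.

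**PROPOSITION 4 (Elasticities must move in proportion).** *At $(\boldsymbol\mu,\tau_0)$, let levels $y_a^*\in(1,n_a)$ sum to $B$ and equalize marginal rewards. If $\mathsf e_1(y_1^*,\tau)/\mathsf e_2(y_2^*,\tau)$ has nonzero derivative at $\tau_0$, then minimax regret on every neighborhood of $(\boldsymbol\mu,\tau_0)$ is $\Omega(\sqrt T)$.*

Activity-specific unknown exponents therefore force square-root regret even when activation is settled. A common curve escapes the proposition at all pairs of levels only if its elasticity factors into a function of $y$ and a function of $\tau$. This means $f(y,\tau)=A(\tau)f_0(y)^{P(\tau)}$.

### 5.2. When Calibration Matters

Let $1\le B\le K$. Run $\lceil\sqrt T\rceil$ pilot periods using only the two offers to activity 1. Each loses at most $J^*\le B$, and the resulting estimate satisfies $\mathbb E(p-q)^2=O(T^{-1/2})$. Proposition 3 then gives regret $O(\sqrt{KBT\log K})$, with a constant of the same kind as $C_0$. This is the worst-case order that Yang et al. obtain with known $q$.

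Exact knowledge of $q$ is therefore needed neither for that order nor for the optimal scaling constant. Its value is concentrated where an activity is at or near the activation threshold while another is being scaled.

## 6. Conclusions and Future Work

A platform can divide its budget efficiently among active activities with only a rough estimate of their common exponent. Deciding how often to activate a marginal activity requires measuring the exponent, at a cost of $c_{\rm tie}\sqrt T$.

The results assume Bernoulli completions, unit minima, a known horizon, and a known compact instance set. We make no claim about the computational cost of CERTIFY's tests or about performance at moderate horizons. Theorems 2 and 4 give the cost of certifying an activation vector only up to a constant factor, and that constant remains open.

## References

Audibert JY, Bubeck S, Lugosi G (2014) Regret in online combinatorial optimization. *Mathematics of Operations Research* 39(1):31–45.

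Bacharach L, Fritsche C, Orguner U, Chaumette E (2019) A tighter Bayesian Cramér–Rao bound. *Proceedings of ICASSP*.

Besbes O, Zeevi A (2015) On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science* 61(4):723–739.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4):965–980.

Dagan Y, Crammer K (2018) A better resource allocation algorithm with semi-bandit feedback. *Proceedings of ALT*, 268–320.

Dorfman R, Steiner PO (1954) Optimal advertising and optimal quality. *American Economic Review* 44(5):826–836.

Elfving G (1952) Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23(2):255–262.

Fischer M, Albers S, Wagner N, Frie M (2011) Dynamic marketing budget allocation across countries, products, and marketing activities. *Marketing Science* 30(4):568–585.

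Fontaine X, Mannor S, Perchet V (2020) An adaptive stochastic optimization algorithm for resource allocation. *Proceedings of ALT*, 319–363.

Gahler D, Hruschka H. Resource allocation procedures for unknown sales response functions with additive disturbances. Discussion paper, University of Regensburg.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Hazan E, Agarwal A, Kale S (2007) Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69(2–3):169–192.

Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps (2026). arXiv:2612.11287.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5):1142–1167.

Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. *Annals of Statistics* 7(6):1196–1221.

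Lattimore T, Crammer K, Szepesvári C (2014) Optimal resource allocation with semi-bandit feedback. *Proceedings of UAI*, 477–486.

Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. *Proceedings of COLT*.

Wang Y, Pasquini M, Colin K, Hjalmarsson H (2024) Regret minimization in scalar, static, non-linear optimization problems. arXiv:2403.15344.

Yang J, Lu X, Wen Y, Chen C, Lu W, Zhou Z, Zhou J. Learning to activate and scale: Resource allocation with semi-bandit feedback. Working paper.

Ziemann I, Sandberg H (2022) Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

## Appendix A. Allocation Structure

**Proof of Lemma 1.** (i) The largest multiplier is the largest $l$ such that

$$\sum_a\mathrm{Leb}\{x\in(0,n_a):\mu_ah'(x)\ge l\}\ge B.$$

Every slope $\mu_ah'(x)$ lies in $[c,1]$. Moving $\theta$ by $s$ changes each slope, and hence $\lambda$, by a factor between $e^{-Cs}$ and $e^{Cs}$. The other claims follow because $y_a^*$ is $(q\mu_a/\lambda)^{1/(1-q)}$ clipped to $[1,n_a]$.

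(ii) An optimal $x_a$ maximizes $\mu_ah(x)-\lambda x$. If $x_a\ge1$, it equals $y_a^*$. If $x_a<1$, then $\mu_a\le\lambda$, so $y_a^*=1$. Strong concavity of $r_a$ on $[1,n_a]$ gives the inequality for $y\ge1$. For $y=0$, it is trivial when $y_a^*=1$. Otherwise $\mu_a>\lambda$, so $\Delta_a(0)\ge\Delta_a(1)$.

(iii) An interior activity has $\lambda y_a^*=qr_a^*$. Hence $\Delta_a(0)=(1-q)r_a^*$ and $\Delta_a(y_a^*e^d)=r_a^*\,[q(e^d-1)-(e^{qd}-1)]$. Expand in $d$. ∎

**Proof of Proposition 1.** The levels $\boldsymbol y^*$ maximize $\sum_{a\in\mathcal A}r_a(y_a)$ on the polytope defining $\Gamma_{\boldsymbol z}$. At $\boldsymbol y^*$, the twin objective's gradient is $p/q$ times the true gradient. The first-order condition is therefore unchanged, and the twin objective is strictly concave. ∎

**Proof of Proposition 2.** The allocation of an untied activity is unique. Its regime is determined by comparing $\lambda$ with $\mu_a$, $q\mu_a$, and $q\mu_an_a^{q-1}$, and strict comparisons persist because $\lambda$ is continuous. At a regular tie, the other allocations thus vary continuously. The budget keeps $x_g^*\in(0,1)$, which forces $\lambda=\mu_g$. This proves openness, uniqueness, and (2).

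For the first claim, discard the null set on which two coefficients coincide. If some activity $g$ is fractional, then $\lambda=\mu_g$. Otherwise the budget equation expresses $\lambda$ through $q$ and $(\mu_b)_{b\in\mathcal H}$, with one formula for each of finitely many regime patterns. Irregularity requires an activity with $x_a^*\in\{0,1,n_a\}$ to sit at a threshold. This makes $\mu_a$ a smooth function of the other coordinates, which describes a null set. ∎

We record an identity for later use. Let $\alpha_a=r_a^*/W$, which is also $a$'s share of interior spending. Near a regular untied instance, the interior levels divide a fixed sum in proportion to $\mu_a^{1/(1-q)}$. Thus, for $a,b\in\mathcal H$,

$$\frac{\partial u_a^*}{\partial\beta_b}=\frac{\mathbf 1\{a=b\}-\alpha_b}{1-q}.$$

Since $\sum_{a\in\mathcal H}r_a^*(\mathbf 1\{a=b\}-\alpha_b)^2=r_b^*(1-\alpha_b)$, we obtain

$$c_{\log}=\sum_{a\in\mathcal H}k_aV_a,\qquad\text{where }V_a=\sum_{b\in\mathcal H}\frac{(\partial u_a^*/\partial\beta_b)^2}{\omega_b(y_b^*)}.\tag{6}$$

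## Appendix B. Proof of Theorem 1

We may assume that $T$ is large and $\mathcal A\neq\varnothing$. The pilot costs $O(\sqrt{\log T})$. Let $f(\boldsymbol y)=\sum_{a\in\mathcal A}r_a(y_a)$, so that each later period loses $f(\boldsymbol y^*)-f(\boldsymbol y)$.

**The fallback.** The function $f/q$ is $c_1$-strongly concave for a known $c_1>0$, and $(X_{t,a}/Y_{t,a})_a$ is a bounded unbiased estimate of its gradient. Use step $1/(c_1j)$ in the $j$th fallback period. For $c_1$-strongly convex losses with gradient norms at most $G$, these steps give regret at most $G^2(1+\log T)/(2c_1)$ (Hazan et al. 2007, Theorem 1). Applying this to $-f/q$ plus the linear noise terms bounds the fallback's expected loss by $C\log T$.

**Loss and prediction error.** Condition on $p$. By uniform strong concavity, $\Gamma=\Gamma_{\boldsymbol z}(\cdot,p)$ is $C$-Lipschitz on the cube $[\underline m,1]^{\mathcal A}$. Define

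$$\Psi_a(\boldsymbol m)=\mu_a\Gamma_a(\boldsymbol m)^{q-p}.$$

This map sends the cube into itself and has Lipschitz constant $\ell\le C|p-q|$. By Proposition 1, $\boldsymbol m^\circ=(\mu_a^{(p)})_{a\in\mathcal A}$ is a fixed point.

The point $\boldsymbol y=\Gamma(\boldsymbol m)$ maximizes $\tilde f=(q/p)\sum_am_ay_a^p$. At this point, $\partial_af-\partial_a\tilde f=qy_a^{p-1}(\Psi_a(\boldsymbol m)-m_a)$. Hence

$$c|\boldsymbol y-\boldsymbol y^*|^2\le f(\boldsymbol y^*)-f(\boldsymbol y)\le\langle\nabla f(\boldsymbol y)-\nabla\tilde f(\boldsymbol y),\boldsymbol y^*-\boldsymbol y\rangle\le C|\Psi(\boldsymbol m)-\boldsymbol m|\,|\boldsymbol y-\boldsymbol y^*|,$$

and therefore

$$f(\boldsymbol y^*)-f(\Gamma(\boldsymbol m))\le C|\Psi(\boldsymbol m)-\boldsymbol m|^2\le C|\boldsymbol m-\boldsymbol m^\circ|^2.\tag{7}$$

Consider step 2 run without the check. Then

$$\bar{\boldsymbol m}_t=\frac{\boldsymbol M_t}t+\frac1t\sum_{s=0}^{t-1}\Psi(\boldsymbol m_s),\tag{8}$$

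where $\boldsymbol M_t$ is a martingale with bounded increments. Azuma's inequality gives $\|\boldsymbol M_t\|_{L^4}\le C\sqrt t$. It also gives an event $\mathcal E$, of probability at least $1-1/T$, on which $|\boldsymbol M_t|\le C\sqrt{t\log T}$ for all $t\le T$. Clipping $\bar{\boldsymbol m}_t$ cannot increase its distance to any point of the cube.

**A poor pilot: $\ell>1/8$.** On $\mathcal E$, while the check has not fired, (8) gives

$$|\boldsymbol m_t-\Psi(\boldsymbol m_t)|\le\frac{|\boldsymbol M_t|}t+\frac \ell t\sum_{s<t}|\boldsymbol m_s-\boldsymbol m_t|\le\frac{C\log T}{\sqrt t}.$$

By (7) and the fallback bound, conditional regret is at most $C\log^3T$. By (4), this case has probability at most $Ce^{-c\sqrt{\log T}}$, so it contributes $o(1)$.

**A good pilot: $\ell\le1/8$.** Suppose a nonnegative sequence satisfies $e_0\le A$ and $e_t\le A/\sqrt t+(8t)^{-1}\sum_{s<t}e_s$. Induction gives $e_t\le3A/\sqrt{t+1}$.

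By (8), this applies on $\mathcal E$ to $|\boldsymbol m_t-\boldsymbol m^\circ|$ with $A=C\sqrt{\log T}$. For large $T$, the check therefore never fires on $\mathcal E$. The same induction applies to $L^4$ norms with $A=C$, so both $\boldsymbol m_t-\boldsymbol m^\circ$ and $\bar{\boldsymbol m}_t-\boldsymbol m^\circ$ have $L^4$ norm at most $C/\sqrt t$. Summing (7) proves the $C\log T$ bound.

**The constant.** Let $\theta$ be near the regular untied instance $\theta_0$, and put $\xi_a=\bar m_{t,a}/m_a^\circ-1$. For small $\boldsymbol\xi$, clipping is inactive and the strict threshold inequalities keep the noninterior levels fixed. The interior levels are proportional to $m_{t,a}^{1/(1-p)}$. By (1) and Lemma 1(iii), the next period loses

$$\sum_{a\in\mathcal H}\frac{k_a}{(1-p)^2}\Big(\xi_a-\sum_{b\in\mathcal H}\alpha_b\xi_b\Big)^2+O(|\boldsymbol\xi|^3).\tag{9}$$

Boundedness extends (9) to all $\boldsymbol\xi$.

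By (8), $\bar{\boldsymbol m}_t-\boldsymbol m^\circ$ differs from $\boldsymbol M_t/t$ by $O(|p-q|/\sqrt t)$ in $L^2$. The increments of $\boldsymbol M$ are conditionally uncorrelated across activities. Their conditional variances in period $s$ are $(m_a^\circ)^2/\omega_a(y_a^*)+O(|\boldsymbol m_{s-1}-\boldsymbol m^\circ|)$. Hence

$$t\,\mathbb E[\xi_a\xi_b\mid p]=\frac{\mathbf 1\{a=b\}}{\omega_a(y_a^*)}+O(|p-q|+t^{-1/2}).$$

By (6), the conditional expectation of (9) is $(c_{\log}(\theta)+O(|p-q|+t^{-1/2}))/t$. Sum over $t$, and use $\mathbb E|p-q|\to0$ and the continuity of $c_{\log}$ at $\theta_0$. ∎

## Appendix C. Analysis of MIRROR, PROBE, and CERTIFY

**Proof of Proposition 3.** Define

$$F^p(\boldsymbol x)=\sum_a\mu_a\big[z_a+(p/q)(y_a^q-1)\big].$$

Its slope in coordinate $a$ is $\mu_a$ below 1 and $p\mu_ax_a^{q-1}$ above 1. It is therefore concave, and $F^q=F$.

The vector $\boldsymbol L_t$ is nonnegative. Its conditional mean is $\boldsymbol 1$ minus a supergradient of $F^p$ at $\boldsymbol x_t$, and $\mathbb E\sum_ax_{t,a}L_{t,a}^2\le K+B$. Negative entropy varies by at most $B\log K$ on the feasible set. The standard entropic mirror-descent inequality for nonnegative losses (Audibert et al. 2014) gives

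$$\sum_t\langle\boldsymbol L_t,\boldsymbol x_t-\boldsymbol x^*\rangle\le\frac{B\log K}\nu+\frac\nu2\sum_{t,a}x_{t,a}L_{t,a}^2.$$

Since $\boldsymbol x_t$ and $\boldsymbol x^*$ both sum to $B$,

$$\mathbb E\sum_t[F^p(\boldsymbol x^*)-F^p(\boldsymbol x_t)]\le\sqrt{2B(K+B)T\log K}.$$

Let $G=J^*-F(\boldsymbol x)$. By (1) and Lemma 1(ii), $G\ge c\sum_a(y_a-y_a^*)^2$, and at most $2B$ of these terms are nonzero. Hence

$$G\le F^p(\boldsymbol x^*)-F^p(\boldsymbol x)+C|p-q|\sum_a|y_a-y_a^*|\le F^p(\boldsymbol x^*)-F^p(\boldsymbol x)+C|p-q|\sqrt{BG}.$$

It follows that $G\le2[F^p(\boldsymbol x^*)-F^p(\boldsymbol x)]+C_0B(p-q)^2$. These constants involve only the slopes and curvatures of single activities, so they have the stated dependence. Sum over periods. ∎

**LEMMA 2 (Regret of PROBE).** *Let $\theta,\hat\theta\in\mathcal P$ be regular ties with the same regimes. Suppose $|\theta-\hat\theta|\le\varrho:=\varrho_{\lceil T^{1/3}\rceil}$ and $\varepsilon\le\hat x_g^*\le1-\varepsilon$. Uniformly over such pairs, PROBE$(\hat\theta)$ has regret at most $(2+o(1))\sqrt{\hat\kappa_\varepsilon\hat DT}$.*

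**Proof.** *Feasibility.* Both $\hat\kappa_\varepsilon$ and $\hat D$ lie in $[c,C]$. Since $\hat\sigma_b\ge c\sqrt\varepsilon$, the infimum in (3) is attained and $|\Lambda|\ge c\sqrt\varepsilon$. Hence $c\sqrt T\le N_j\le C\sqrt T/\varepsilon$. The adjustments to $g$ are $O(T^{-1/6}\log T)$ in step 2 and $O(\varepsilon^2)$ in step 4. Both are $o(\varepsilon)$, so the policy is feasible for large $T$ whatever the true instance.

*Probing.* By Lemma 1, unreplaced offers cost at most $C\varrho^2T_2=O(T^{1/3}\log T)$. For large $T$, Lemma 1(i) gives $\Delta_b\le\hat\Delta_b+\varepsilon$. The probes therefore cost at most

$$\sum_jN_j\,\hat\omega_b(w_j)\,\hat\sigma_b(w_j)^2=\sqrt{\hat\kappa_\varepsilon\hat DT}.$$

*Estimation.* The offers in step 2 do not depend on its feedback, so we condition on them. Outside an event of probability $O(1/T)$, probe $j$ is used $(1+O(T^{-1/8}))N_j$ times and each $\bar X_a$ averages at least $\varepsilon T_2/4$ observations. Linearizing the logarithms in $\tilde q$ leaves a remainder of $L^2$ norm $O(1/(|\Lambda|\sqrt T))=o(T^{-1/4})$. Thus

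$$\mathbb E(\tilde q-q)^2\le(1+o(1))\sum_j\frac1{\Lambda^2\omega_b(w_j)N_j}=(1+o(1))\sqrt{\frac{\hat\kappa_\varepsilon}{\hat DT}}.$$

Also, $(\tilde q-q)^2$ and the errors of the $\bar X_a$ are $o(T^{-1/4})$ in $L^2$.

*Commitment.* With the true values $q$, $r_a(\hat y_a^*)$, and $\mu_g$ substituted, (5) equals $u_a^*$ by (2). Its derivative in $\tilde q$ there is $1/(q(1-q))+O(\varrho)$. Before clipping, therefore,

$$\tilde u_a-u_a^*=\frac{\tilde q-q}{q(1-q)}+o_{L^2}(T^{-1/4}).$$

For large $T$, the clipping interval contains $u_a^*$, so clipping cannot increase the error and makes it at most $2\varepsilon^2$. By (1) and Lemma 1(iii), commitment costs at most

$$(1+o(1))\,TD\sqrt{\hat\kappa_\varepsilon/(\hat DT)}=(1+o(1))\sqrt{\hat\kappa_\varepsilon\hat DT}.\qquad∎$$

**Proof of Theorem 2.** Failure of the confidence sets contributes $O(1)$, so assume they contain $\theta$. Each subroutine runs on fresh observations.

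The pilot costs at most $C\sqrt T$. Under rule 1, $\boldsymbol z$ is optimal for $\theta$, and SCALE costs at most $C\log T$. Under rule 2, $\mathcal C_t$ is connected, so its instances share their regimes and Lemma 2 gives $C\sqrt T$. For rule 3, (4) gives $\mathbb E(\hat q_t-q)^2\le C/\sqrt T$ for the uninterrupted pilot, so Proposition 3 bounds the expected contribution by $C\sqrt T$. This proves the worst-case bound.

Suppose $\theta$ is a regular tie. A convex set with nonempty interior that contains $\theta$ also contains open sets arbitrarily close to $\theta$. By Proposition 2, it has no common optimal activation vector. Hence $d(\theta)=0$, and rule 1 never applies.

If $d(\theta)>0$, it follows that rule 2 never applies. Since $\mathcal C_t\subset\mathbb B(\theta,2\varrho_t)$, rule 1 applies once $2\varrho_t<d(\theta)$. This takes at most $Cd(\theta)^{-2}\log T$ periods. If that number exceeds $\sqrt T$, the worst-case bound already suffices. This proves the first claim.

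Finally, let $\theta_T\to\theta_0$, a regular tie. For large $T$, rule 1 never applies and rule 2 does. The function $(\varepsilon,\theta)\mapsto\kappa_\varepsilon(\theta)$ is an infimum of continuous functions, so $\limsup\hat\kappa_\varepsilon\le\kappa_0(\theta_0)$. Also $\hat D\to D(\theta_0)$. Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

Take $\eta$ small enough that $\mathbb B(\theta_0,\eta)$ consists of regular instances with the same regimes. Constants below do not depend on $\eta$ or $T$. Give the unknown coordinates the prior

$$\varphi(\theta)\propto\prod_i\cos^2\frac{\pi(\theta_i-\theta_{0,i})}{2\eta}.$$

Expectations include the prior. Let $R$ be a policy's Bayes regret, which is at most its worst-case regret. By (1), $R\ge\mathbb E\sum_{t,a}\Delta_a(Y_{t,a})$.

**LEMMA 3 (Van Trees inequality with a data-dependent direction).** *Let $\psi(\theta)$ be smooth. Let $\hat\psi$ and $\boldsymbol v=(v_1,\dots,v_K,v_q)$ be bounded functions of the first $t$ periods and the policy's randomization, with $v_q=0$ if $q$ is known. Then*

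$$(\mathbb E\,\partial_{\boldsymbol v}\psi)^2\le\mathbb E(\hat\psi-\psi)^2\,\big(\mathbb E\hat I+C\eta^{-2}\big),$$

*where*

$$\hat I=\sum_{s\le t}\sum_a\frac{1-X_{s,a}}{1-r_a(Y_{s,a})}\,\omega_a(Y_{s,a})\,\big(v_a+v_qu(Y_{s,a})\big)^2 .$$

**Proof.** Fix the data, so that $\boldsymbol v$ and $\hat\psi$ are constants. Let $e^{G(\theta)}$ be the prior times the likelihood. It vanishes together with its gradient on the boundary of the cube. Integration by parts gives

$$\int(\hat\psi-\psi)(\partial_{\boldsymbol v}G)e^G=\int(\partial_{\boldsymbol v}\psi)e^G,\qquad\int(\partial_{\boldsymbol v}G)^2e^G=-\int(\partial_{\boldsymbol v}^2G)e^G.$$

Integrate over the data and apply Cauchy–Schwarz. Since $\log r_a(y)=\beta_a+q\log y$ is linear in $\theta$, the likelihood contributes exactly $\hat I$ to $-\partial_{\boldsymbol v}^2G$. The prior contributes squared secants multiplied by $O(\eta^{-2})$, whose expectation is at most $C\eta^{-2}$. ∎

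### D.1. Untied Instances

We may assume $|\mathcal H|\ge2$, since otherwise $c_{\log}=0$. We may also assume $R\le\log^2T$. For $a\in\mathcal H$, let $\hat u_{t,a}$ be $u(Y_{t,a})$ clipped to the range of $u_a^*$ on the prior's support. The gap increases away from $y_a^*$, and $\Delta_a(0)\ge\Delta_a(1)$. Lemma 1(iii) therefore gives

$$\Delta_a(Y_{t,a})\ge(1-C\eta)\,k_a(\theta_0)\,(\hat u_{t,a}-u_a^*)^2.$$

Apply Lemma 3 to the first $t-1$ periods with $\psi=u_a^*$. Use the deterministic direction $v_b=(\partial u_a^*/\partial\beta_b)/\omega_b(y_b^*)$ for $b\in\mathcal H$, evaluated at $\theta_0$, with other coordinates zero. Then $\partial_{\boldsymbol v}\psi=V_a(\theta_0)+O(\eta)$.

Lemma 1(ii) gives $\omega_b(y)\le\omega_b(y_b^*)+C\sqrt{\Delta_b(y)}$. Hence

$$\mathbb E\hat I\le t\,(V_a(\theta_0)+C\eta)+C\sqrt{tR}.$$

Uniformly for $t\ge\log^3T$, it follows that $\mathbb E(\hat u_{t,a}-u_a^*)^2\ge(V_a(\theta_0)-C\eta-o(1))/t$. Summing over $t$ and $a$ and using (6) gives $R\ge(c_{\log}(\theta_0)-C\eta-o(1))\log T$. ∎

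### D.2. Ties with an Unknown Exponent

The proof splits regret into two parts. Variation of the offers around their time average buys information, while the error of that average measures what is still unknown.

**Step 1: the cost of information.** At $\theta_0$, with $\varepsilon=0$, consider the closed intervals with centers $\log y$ and radii $\sigma_a(y)/\sqrt{\kappa_0}$, for $y\in[1,n_a]$. By (3), any two intersect, so all share a point $u_a$. Take $u_a=0$ if $n_a=1$. If $x_a^*>0$, then $\sigma_a(y_a^*)=0$, which forces $u_a=u_a^*$.

For other $\theta$ in the cube, keep $u_a$ fixed for inactive activities and set $u_a=u_a^*(\theta)$ for the rest. Only the interior values $u_a$ then depend on $\theta$, and $u_g=0$. We claim that

$$\underline\kappa\,\omega_a(y)\,(u(y)-u_a)^2\le\Delta_a(y)\tag{10}$$

for all offers and all $\theta$ in the cube, with $\underline\kappa\to\kappa_0(\theta_0)$ as $\eta\to0$.

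At $\theta_0$, (10) holds with $\kappa_0$ by construction. It is trivial for $y=0$ or $n_a=1$. In the remaining cases, the ratio $\omega_a(y)(u(y)-u_a)^2/\Delta_a(y)$ extends continuously in $(\theta,y)$:

- For inactive activities, $\Delta_a\ge c$ on $[1,n_a]$.
- For interior activities, Lemma 1(iii) gives the limit $\omega_a(y_a^*)/k_a$ at $y_a^*$.
- For the others, regularity gives $\Delta_a(y)\ge c|y-y_a^*|$, so the limit is zero.

Uniform continuity proves the claim. In particular, $\underline\kappa\,\omega_a(y_a^*)\le k_a$ for $a\in\mathcal H$.

**Step 2: splitting the regret.** Fix $a\in\mathcal H$ and put $\epsilon=\eta^{1/3}$. For an offer $y$, write $d=u(y)-u_a^*$. For $|\delta|\le C\eta$,

$$\underline\kappa\,\omega_a(y)(d-\delta)^2+k_a\delta^2+2k_a\delta(d-\delta)\le\Delta_a(y)+C\epsilon\,(\Delta_a(y)+\delta^2).\tag{11}$$

To see this, first suppose $\Delta_a(y)\le\epsilon^2$. Then $y>0$, $|d|\le C\epsilon$, and $\underline\kappa\,\omega_a(y)\le k_a+C\epsilon$. The left side is at most $k_ad^2+C\epsilon(d-\delta)^2$, and Lemma 1 gives (11). If instead $\Delta_a(y)>\epsilon^2$, then (10) bounds the left side by $\Delta_a(y)+C\eta$, and $\eta<\epsilon\Delta_a(y)$.

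Let $\hat u_a$ be $T^{-1}\sum_tu(Y_{t,a})$ clipped to the range of $u_a^*$ on the cube. Put $\delta_a=\hat u_a-u_a^*$ and $d_{t,a}=u(Y_{t,a})-u_a^*$. Then $|\delta_a|\le C\eta$, and $\delta_a$ lies between zero and the average of the $d_{t,a}$. Hence

$$\delta_a\sum_t(d_{t,a}-\delta_a)\ge0,\qquad T\delta_a^2\le\sum_td_{t,a}^2\le C\sum_t\Delta_a(Y_{t,a}).\tag{12}$$

For $a\notin\mathcal H$, let $\hat u_a$ be the constant $u_a$. Define

$$I=\sum_{t,a}\omega_a(Y_{t,a})\,(u(Y_{t,a})-\hat u_a)^2.$$

Sum (11) over periods and interior activities, and (10) over the other activities. Using (12), we obtain

$$\underline\kappa\,\mathbb EI+T\sum_{a\in\mathcal H}\mathbb E[k_a\delta_a^2]\le(1+C\epsilon)R.\tag{13}$$

**Step 3: the remaining error.** Apply Lemma 3 to all $T$ periods with $v_q=1$ and $v_b=-\hat u_b$ for every $b$. Then

$$\hat I-I=\sum_{t,a}\chi_{t,a}\,(u(Y_{t,a})-\hat u_a)^2,\qquad \chi_{t,a}=\omega_a(Y_{t,a})\frac{r_a(Y_{t,a})-X_{t,a}}{1-r_a(Y_{t,a})}.$$

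The $\chi_{t,a}$ are bounded and have mean zero given $\theta$, the past, and the current offers. Terms with $a\notin\mathcal H$ therefore have mean zero.

For $a\in\mathcal H$, expand the square as $d_{t,a}^2-2\delta_ad_{t,a}+\delta_a^2$. The first part has mean zero. The martingales $\sum_t\chi_{t,a}d_{t,a}$ and $\sum_t\chi_{t,a}$ have $L^2$ norm at most $C\sqrt T$, while (12) gives $\|\delta_a\|_{L^2}\le C\sqrt{R/T}$. By Cauchy–Schwarz, $\mathbb E\hat I\le\mathbb EI+C\sqrt R$.

By (2) and $v_g=0$,

$$\partial_{\boldsymbol v}u_a^*=\frac1{q(1-q)}-\frac{\delta_a}{1-q}\qquad(a\in\mathcal H).$$

With $M=\mathbb EI+C\sqrt R+C\eta^{-2}$, Lemma 3 gives $\mathbb E\delta_a^2\ge(1-C\eta)/(q_0^2(1-q_0)^2M)$. Substitute this into (13), using $\sum_{a\in\mathcal H}k_a=q^2(1-q)^2D$:

$$(1+C\epsilon)R+C\sqrt R+C\eta^{-2}\ \ge\ \underline\kappa M+(1-C\eta)\frac{D(\theta_0)T}M\ \ge\ 2\sqrt{(1-C\eta)\,\underline\kappa\,D(\theta_0)\,T}.$$

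Divide by $\sqrt T$, let $T\to\infty$, and then let $\eta\to0$. ∎

### D.3. Ties with a Known Exponent

In each period, play the optimum of an estimated instance in $\mathbb B^{\rm kn}(\theta_0,\eta)$, starting from $\theta_0$. For $a\in\mathcal H\cup\{g\}$, estimate $\mu_a$ by the running mean of $X_{t,a}/h(x_{t,a})$, clipped to its range on the cube. Leave the other coefficients at their central values.

The allocations to these activities are bounded away from zero on the cube. The summands are thus bounded and conditionally unbiased, so the mean squared errors are at most $C/t$. By (1), (2), and Lemma 1(iii), period $t+1$ loses at most $C/t$ in expectation. ∎

## Appendix E. Two-Instance Bounds and Classification

Suppose that, for every budget-feasible distribution of offers, the one-period losses under $\theta$ and $\theta'$ sum to at least $\zeta$. Let $\mathsf K$ be the Kullback–Leibler divergence between the laws of the history under $\theta$ and $\theta'$. A policy maps each history to the same offer distribution under both instances, and conditional losses are nonnegative. The Bretagnolle–Huber inequality $\int\min\{dP,dP'\}\ge e^{-\mathsf K}/2$ and the chain rule give

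$$\mathcal R(T;\theta)+\mathcal R(T;\theta')\ge\tfrac12\zeta Te^{-\mathsf K},\qquad \mathsf K\le C\,\mathbb E_\theta\sum_{t,a}\big(r_a^{\theta}(Y_{t,a})-r_a^{\theta'}(Y_{t,a})\big)^2.\tag{14}$$

**Proof of Theorem 4.** Let activity $a$ attain $\gamma=\gamma(\theta)$. For small $\gamma$, $q\mu_a<\lambda$, so $y_a^*=1$ and $x_a^*\in\{0,1\}$. Put $p=q\,(1+2(\mu_a-\lambda)/\lambda)$. The twin $\theta^p$ is within $C\gamma$ of $\theta$ and hence lies in $\mathcal P$.

Under the twin, activating $a$ still earns $\mu_a$. An interior activity has marginal reward $p\lambda/q=\mu_a+(\mu_a-\lambda)$ at $\boldsymbol x^*$. If $\mu_a<\lambda$, moving budget to $a$ improves the twin's reward. If $\mu_a>\lambda$, moving budget away from $a$ does. The unique optimum of $\theta$ is thus suboptimal for $\theta^p$, and compactness gives $\zeta>0$.

At a positive offer $y$ to any activity $b$, the two log completion probabilities differ by $(p-q)(u(y)-u_b^*)$. Lemma 1(ii) and (1) give $\mathsf K\le C\gamma^2\mathcal R(T;\theta)$. The left side of the first inequality in (14) is $O(\sqrt T)$, so $\mathsf K\ge\frac12\log T-O(1)$. ∎

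**Proof of Theorem 5.** Case (i) is immediate. Theorems 1 and 2 give the upper bounds in (ii) and (iii).

Suppose first that an instance in the interior of $\mathcal P$ has two optima with $x_a>x_a'$. Compare the two instances obtained by replacing $\mu_a$ with $\mu_a\pm T^{-1/2}$. Their benchmarks sum to at least $2J^*+T^{-1/2}(h(x_a)-h(x_a'))$. The two rewards of any feasible offer distribution sum to at most $2J^*$. Since $\mathsf K\le C$, (14) gives $\mathfrak R_T(\mathcal P)=\Omega(\sqrt T)$, which suffices.

Otherwise, $\boldsymbol x^*$ is unique, and hence continuous, on the connected interior of $\mathcal P$. Limits of optimal allocations are optimal. An allocation or activation vector that is optimal throughout the interior is therefore optimal throughout $\mathcal P$.

In case (iii), some $z_g^*$ is nonconstant on the interior, so its range contains an interval. Only finitely many values of $x_g^*$ are compatible with all other allocations lying in $\{0,1,n_b\}$. On some nonempty open set, $x_g^*$ lies in $(0,1)$ and avoids those values. There, another activity is fractional or interior. Two fractional activities would both be tied and could exchange budget, contradicting uniqueness. Thus $\mathcal H\ne\varnothing$ on this set. By Proposition 2, it contains a regular instance, which must be a tie. Theorem 3(ii) gives $\Omega(\sqrt T)$.

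In case (ii), $\boldsymbol z^*$ is constant on the interior and some $y_a^*$ is not. Only finitely many values of $y_a^*$ are compatible with no other activity being interior. Hence $|\mathcal H|\ge2$ on a nonempty open set. This set contains a regular instance, which is untied because $\boldsymbol z^*$ is constant. There $c_{\log}>0$, and Theorem 3(i) gives $\Omega(\log T)$. ∎

**Proof of Proposition 4.** Because elasticities are below one, both activities earn a positive reward net of the common marginal price. Thus $\boldsymbol y^*$ is optimal, and zero offers have gaps bounded away from zero. By strong concavity, Lemma 1(ii) holds at this instance and at nearby ones.

Consider the alternative with shape $\tau$ and coefficients $\mu_af_a(y_a^*,\tau_0)/f_a(y_a^*,\tau)$. At a positive offer $y$, its completion probability differs from the original by $O(|\tau-\tau_0|\,|y-y_a^*|)$. Hence $\mathsf K\le C(\tau-\tau_0)^2\mathcal R$, where $\mathcal R$ is the regret on the original instance.

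The alternative's marginal rewards at $\boldsymbol y^*$ are $r_a^*\mathsf e_a(y_a^*,\tau)/y_a^*$. Their ratio has nonzero derivative at $\tau_0$. By the implicit function theorem, the optimal levels move by at least $c|\tau-\tau_0|$. Lemma 1(ii) then gives $\zeta\ge c(\tau-\tau_0)^2$.

Take $\tau-\tau_0=T^{-1/4}$ and let $\mathcal R'$ be the regret on the alternative. Then (14) yields $\mathcal R+\mathcal R'\ge c\sqrt T\exp(-C\mathcal R/\sqrt T)$, so $\max\{\mathcal R,\mathcal R'\}=\Omega(\sqrt T)$. ∎
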